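# Generalizable Episodic Memory in Stochastic Environments: Convergence and Exact Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizable Episodic Memory (GEM) speeds up value learning by backing up the best multi-step return along a stored trajectory. However, its convergence theorem requires deterministic transitions, and its near-deterministic guarantee treats every possible outcome as if it were certain. We analyze tabular GEM, unmodified, in every finite MDP. We prove that it converges whenever the behavior policy does, and we characterize when the limit is optimal. For any class of transition noise, we show that the worst-case overestimation is determined exactly by one scalar equation. For noise of variance at most $\sigma^2$ it equals $\frac12\sigma H\sqrt{\log N+O(1)}$, where $H$ is the effective horizon and $N\le H$ is the effective rollout length. We also determine the worst-case loss of the limiting greedy policy, including its leading constant.

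## 1 Introduction

Episodic control improves the sample efficiency of reinforcement learning by reusing the best outcomes seen so far (Blundell et al., 2016; Pritzel et al., 2017). GEM (Hu et al., 2021) applies this principle to rollout lengths. It takes the largest multi-step return along each trajectory, using one estimator to select the length and another to evaluate it. Hu et al. prove that tabular GEM converges to $Q^*$ in deterministic MDPs. If the luckiest possible return exceeds $Q^*$ by at most $\mu$, they bound the policy loss by $2\mu H$, where $H=1/(1-\gamma)$.

However, $\mu$ measures luck by the support of the transitions, however unlikely the lucky outcome is. Consider two states with rewards $1$ and $0$ that switch with probability $\varepsilon$. As $\varepsilon\to0$ the dynamics become deterministic, yet $\mu\to\gamma H$. The existing theory also leaves open whether GEM converges in such an environment.

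Our basic idea is that overestimation limits itself. An excess $c$ in the bootstrap value is discounted as the rollout grows, so each additional step costs $b=(1-\gamma)c$. The transition noise must therefore climb against a drift $b$. The excess stops growing once $b$ equals the expected maximum of this drifting walk. We show that this balance gives the exact worst case.

Our contribution has three parts:

1. We prove almost sure convergence in stochastic MDPs, and replace determinism by a necessary and sufficient condition for reaching $Q^*$.
2. We determine the worst-case overestimation for every noise class, and evaluate it for bounded variance with the sharp constant.
3. We prove performance bounds with matching lower bounds.

The table compares the guarantees. The parameter $\nu\le\mu$ is defined in Section 2.

| | Hu et al. (2021) | This paper |
|---|---|---|
| Convergence | deterministic MDPs | all finite MDPs, if the behavior settles |
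| Limit equals $Q^*$ | if deterministic | if and only if $\nu=0$, for full-support behavior |
| Value error, any behavior | $\mu$ | $\min\{\gamma\nu,\ \frac12\sigma H\sqrt{\log N+5}\}$ |
| Policy loss, any behavior | $2\mu H$ | $H$ times the bound above |
| Worst policy loss, settled behavior | not determined | $(\frac18+o(1))\,\sigma H^2\sqrt{\log N}$ as $N\to\infty$ |

## 2 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\gamma\in(0,1)$. Action sets may depend on the state, and there may be a terminal state $\bot$ of value zero. A *table* $Q$ assigns a number to each nonterminal pair $x=(s,a)$. We write $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\bot)=0$.

The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The *loss* of a policy $\pi$ is $\|V^*-V^\pi\|$. All norms are maximum norms, $z_+=\max(z,0)$, and $\log$ is the natural logarithm.

### 2.1 Near-Deterministic MDPs

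The luckiest possible return solves
$$Q_{\max}(x)=r(x)+\gamma\max_{s':\,P(s'|x)>0}V_{\max}(s'),\qquad V_{\max}=V_{Q_{\max}}.$$
The parameter of Hu et al. is $\mu=\|Q_{\max}-Q^*\|$. Let $\mathcal S_+$ be the set of states that some transition can enter, and put
$$\nu=\max_{s\in\mathcal S_+}\big(V_{\max}(s)-V^*(s)\big).$$
Then $0\le\nu\le\mu$. Unlike $\mu$, the parameter $\nu$ ignores randomness in actions that remain suboptimal even at their luckiest.

### 2.2 Bellman Noise

The *noise* at a pair $x$ is the centered random variable
$$\xi=r(x)+\gamma V^*(s')-Q^*(x),\qquad s'\sim P(\cdot|x).$$
A *noise class* $\mathcal C$ is a set of finitely supported, centered laws on $\mathbb R$ that contains the point mass at zero and has bounded first absolute moments. An MDP *has noise in $\mathcal C$* if the law of $\xi$ lies in $\mathcal C$ at every pair.

## 3 Generalizable Episodic Memory

### 3.1 Implicit Memory-Based Planning

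Number the transitions $t=0,1,\dots$ consecutively across episodes. Transition $t$ starts at $x_t=(s_t,a_t)$ and has noise $\xi_t$. Fix a maximum rollout length $d\in\{1,2,\dots,\infty\}$. Let $d_t$ be the smaller of $d$ and the number of transitions left in the episode, including $t$. For $1\le h\le d_t$, define
$$G_{t,h}(Q)=\sum_{i=0}^{h-1}\gamma^ir(x_{t+i})+\gamma^hV_Q(s_{t+h}),\qquad M_t(Q)=\max_{1\le h\le d_t}G_{t,h}(Q).$$
Here $s_{t+h}$ means the state reached by transition $t+h-1$. The bootstrap is greedy, as in the tabular proofs of Hu et al. The *effective rollout length* is
$$N=\sum_{i=0}^{d-1}\gamma^i\le\min(d,H).$$

### 3.2 Twin Back-Propagation Process

GEM keeps two tables. After each episode it updates them once per transition, with a fair coin choosing the table (Appendix A). Let $Q_t^{(1)},Q_t^{(2)}$ be the tables just before update $t$. The target for table $j$ is
$$R_t^{(j)}=G_{t,h_j}\big(Q_t^{(3-j)}\big),\qquad h_j\in\arg\max_hG_{t,h}\big(Q_t^{(j)}\big).$$

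Let $\alpha_t\in[0,1]$ be the step size and $\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\}$. We assume the following throughout.

1. Every episode is finite, and $\alpha_t$ is fixed before the outcome of transition $t$ is seen.
2. With probability one (w.p.1), $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$.

Actions and initial states may depend arbitrarily on the past.

### 3.3 The Expected Backup

A run is *uncut* if no time limit ever shortens the rollout of an update with $\alpha_t>0$. This holds, for example, if episodes end only at $\bot$. An uncut run *settles at $\beta$* if episode $k$ follows a Markov policy $\beta_k$ chosen at its start, and $\beta_k\to\beta$. The limit may be random. This covers fixed behavior policies, and $\epsilon$-greedy behavior whose greedy policy stabilizes.

For a Markov policy $\beta$, define
$$(\mathcal G_\beta Q)(x)=\mathbb E_\beta\Big[\sup_hG_{0,h}(Q)\,\Big|\,x_0=x\Big],$$
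where $h\ge1$ runs up to $d$ or termination. This operator is monotone and a $\gamma$-contraction, so it has a unique fixed point $Q_\beta$. Iterating it shows that
$$\mathcal G_\beta U\le U\ \Rightarrow\ Q_\beta\le U,\qquad \mathcal G_\beta U\ge U\ \Rightarrow\ Q_\beta\ge U.\tag{1}$$

## 4 Theoretical Analysis

We first establish convergence, then determine the overestimation, and finally bound the loss of the learned policy. The lower-bound environments appear in Section 5, and the remaining proofs in Appendix B.

### 4.1 Convergence Property

**Theorem 1.** In every finite MDP, the following hold.

(a) W.p.1, $\|Q_t^{(1)}-Q_t^{(2)}\|\to0$, and for $j=1,2$,
$$Q^*\le\liminf_tQ_t^{(j)}\le\limsup_tQ_t^{(j)}\le r+\gamma PV_{\max}\le Q^*+\gamma\nu.$$

(b) W.p.1, if the run settles at $\beta$, then both tables converge to $Q_\beta$.

(c) If $d\ge2$ and $\beta$ gives every action positive probability, then $Q_\beta=Q^*$ if and only if $\nu=0$.

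Deterministic MDPs have $\nu=0$, so part (a) contains the convergence theorem of Hu et al. Since $r+\gamma PV_{\max}\le Q_{\max}$, it also sharpens their upper bound $Q_{\max}$.

The limit $Q_\beta$ is the fixed point of the single-table backup. Thus the twin mechanism removes none of the asymptotic bias caused by random transitions. This is consistent with the non-overestimation theorem of Hu et al., whose benchmark already takes the maximum inside the expectation over trajectories.

### 4.2 Overestimation Property

Substituting the definitions of $\xi$ and $\Delta$ and telescoping gives
$$G_{t,h}(Q)-Q^*(x_t)=\xi_t+\sum_{i=1}^{h-1}\gamma^i\big(\xi_{t+i}-\Delta(x_{t+i})\big)+\gamma^h(V_Q-V^*)(s_{t+h}).\tag{2}$$
For $c=Hb$ we also have
$$\gamma^hc=\gamma c-b\sum_{i=1}^{h-1}\gamma^i.\tag{3}$$
Consequently, if $V_Q-V^*\le c$, then
$$M_t(Q)-Q^*(x_t)\le\xi_t+\gamma c+\max_{0\le m<d_t}\sum_{i=1}^m\gamma^i(\xi_{t+i}-b).\tag{4}$$

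**Definition 4.1.** Consider adapted sequences $\xi_1,\xi_2,\dots$ in which the conditional law of each term, given the past, is one of finitely many members of $\mathcal C$. Taking the supremum over these sequences, define for $b\ge0$
$$L(b)=\sup\ \mathbb E\Big[\sup_{0\le m<d}S_m\Big],\qquad S_m=\sum_{i=1}^m\gamma^i(\xi_i-b).$$
The function $L$ is finite, nonnegative, nonincreasing and Lipschitz. The *critical drift* $b_*$ is the unique solution of $L(b)=b$. It depends only on $\mathcal C$, $\gamma$ and $d$.

**Theorem 2.** Let $\mathcal C$ be any noise class.

(a) If the MDP has noise in $\mathcal C$, then for any behavior, w.p.1,
$$\limsup_t\|Q_t^{(j)}-Q^*\|\le B:=\min\{\gamma\nu,\ Hb_*\}.$$

(b) The supremum of $\|Q_\beta-Q^*\|$, over finite MDPs with noise in $\mathcal C$ and full-support policies $\beta$, equals $Hb_*$.

It remains to evaluate $b_*$.

**Theorem 3.** Let $d\ge2$ and $\sigma>0$.

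(a) For the class of all laws of variance at most $\sigma^2$,
$$\frac{\gamma\sigma}3\le b_*\le\frac\sigma2\sqrt{\log N+5}.$$
If $\log N\ge17$, then also $b_*\ge\frac\sigma2\sqrt{\log N-9}$.

(b) For the class of laws with $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$,
$$\frac{\gamma\sigma}3\le b_*\le\frac\sigma{\sqrt2}.$$

Long rollouts therefore cost only a factor of order $\sqrt{\log N}$, and this factor is unavoidable under a variance bound alone. For $\gamma=0.99$ and any $d$, the asymptotic value error is at most $1.55\,\sigma H$.

Suppose rewards lie in $[0,1]$ and every pair has a successor of probability at least $1-\varepsilon$. Then we may take $\sigma^2=\varepsilon H^2$. Our bound vanishes as $\varepsilon\to0$, even in examples where $\mu$ does not.

### 4.3 Performance Guarantee

Let $\pi_t$ be any policy that is greedy for $Q_t^{(1)}$ or $Q_t^{(2)}$.

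**Theorem 4.** Suppose the MDP has noise in $\mathcal C$.

(a) For any behavior, w.p.1 and for all large $t$, the policy $\pi_t$ uses only actions of gap at most $B$. Hence
$$\|V^*-V^{\pi_t}\|\le HB\le\gamma\mu H.$$
In a bound that depends only on $\mu$ and $\gamma$, the value $\gamma\mu H$ cannot be lowered when $d\ge2$.

(b) W.p.1, if the run settles, then for all large $t$,
$$\|V^*-V^{\pi_t}\|\le\tfrac14H^2b_*+3Hb_*.$$

(c) Over finite MDPs with noise in $\mathcal C$ and full-support policies $\beta$, the supremum of the loss of a $Q_\beta$-greedy policy is at least
$$\tfrac14H^2b_*-\tfrac54Hb_*.$$

Parts (b) and (c) identify the worst-case loss as $(\frac14+O(1-\gamma))H^2b_*$ for every noise class. Part (a) also shows that $\pi_t$ is eventually optimal if every nonzero gap exceeds $B$.

## 5 Worst-Case Environments

Our constructions answer three questions. (1) Is the value bound attained? (2) Are the performance bounds attained? (3) Can $\epsilon$-greedy behavior avoid these errors?

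All rewards below are deterministic functions of the state and action. In Sections 5.1 and 5.2, episodes terminate w.p.1 under $\beta$. Uniform initial states and step sizes equal to the reciprocal visit count then give a valid run that settles at $\beta$.

### 5.1 Attaining the Value Bound

*Proof of the lower bound in Theorem 2(b).* Assume $b_*>0$, fix $0\le b<b_*$, and put $c=Hb$. Since $L(b)\ge b_*>b$, some admissible sequence and some finite $n<d$ satisfy $\mathbb E\max_{m\le n}S_m>b$.

Choosing the successive laws from a finite set is a finite-horizon decision problem. By backward induction, we may assume that each law is a deterministic function of the earlier noise values. The sequence is then described by a finite tree of depth $n$.

Take the nodes of this tree and $\bot$ as states. Label each node $u$ by the last noise value $z(u)$ leading to it, with $z=0$ at the root and at $\bot$. Every action at $u$ pays $z(u)/\gamma$. There are three actions:

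- *Descend* moves to a child according to the law at $u$, or from a leaf to the root.
- *Restart* moves to the root.
- *Quit* moves to $\bot$.

The Bellman equation gives $Q^*(u,a)=z(u)/\gamma$ for all $a$. Thus all gaps vanish, and the noise of a transition is the label of the next state. The MDP therefore has noise in $\mathcal C$.

Let $\beta$ descend with probability $1-\eta$ and otherwise choose uniformly between the other actions. Take $\eta>0$ small enough that $(1-\eta)^n\,\mathbb E\max_{m\le n}S_m\ge b$.

Set $U=Q^*+c$ on restart pairs and $U=Q^*$ elsewhere, so $V_U=V^*+c$ at every node. On the other pairs, the one-step return shows $\mathcal G_\beta U\ge U$. On a restart pair, the one-step return exceeds $Q^*$ by $\gamma c$. With probability $(1-\eta)^n$ the next $n$ actions all descend. In that case (2) and (3) give an excess of at least $\gamma c+\max_{m\le n}S_m$. The expected excess is therefore at least $\gamma c+b=c$.

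By (1), $Q_\beta\ge U$. Letting $b\uparrow b_*$ proves the claim. ∎

### 5.2 Attaining the Performance Bounds

Both environments have a hub state $o$ with two actions. *Loop* pays $-\delta<0$ and stays at $o$. *Gamble* pays zero and leaves. In both cases $V^*(o)=0$, so always looping loses $\delta H$. The behavior policy gambles with probability $1-\eta$.

*Proof of sharpness in Theorem 4(a).* With probability $1-p$, gambling reaches a state that pays $\mu/\gamma$ and terminates. Otherwise it reaches a state that pays $-(1-p)\mu/(p\gamma)$ and terminates. This MDP has parameter exactly $\mu$, and $Q_\beta(o,\text{gamble})=0$.

After a loop, use the two-step return if the next action is a winning gamble, and the one-step return otherwise. This gives
$$Q_\beta(o,\text{loop})\ge-\delta+\gamma(1-\eta)(1-p)\mu.$$
For any $\delta<\gamma\mu$, looping is thus uniquely greedy when $\eta$ and $p$ are small. ∎

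*Proof of Theorem 4(c).* Assume $b_*>0$, so $d\ge2$. Let gambling lead to $\bot$ or to the root of the tree in Section 5.1, each with probability $\frac12$. Both have optimal value zero, so the hub adds no noise.

Put $c_*=Hb_*$, $q=(1-\eta)/2$ and $g=Q_\beta(o,\text{gamble})$. We know that $V_{Q_\beta}(\text{root})\ge c$ and $Q_\beta\le Q^*+c_*$. By (4), the expected gamble target on the root branch is at most $\gamma c_*+b_*=c_*$. Hence $g\le c_*/2$.

After a loop, use the two-step return if the root is reached, and the one-step return otherwise. Then
$$Q_\beta(o,\text{loop})-g\ \ge\ -\delta+q\gamma^2c-\big(1-\gamma(1-q)\big)g.$$
Let $c\uparrow c_*$ and $\eta\downarrow0$. Looping can be made uniquely greedy for every positive
$$\delta<\tfrac14c_*(2\gamma^2+\gamma-2).$$
Since $2\gamma^2+\gamma-2\ge1-5/H$, the claim follows. ∎

### 5.3 Arbitrary Behavior

The preceding examples choose the behavior policy. The next one works for every behavior, including the $\epsilon$-greedy rule of Hu et al.

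**Theorem 5.** Let $\ell=\lceil\log_2H\rceil$, $d>\ell$ and $\sigma>0$. There is a finite MDP with $|\xi|\le\sigma$ in which every uncut run satisfies, w.p.1,
$$\liminf_t\|Q_t^{(j)}-Q^*\|\ge\frac{\gamma\sigma H}{12},\qquad \liminf_t\|V^*-V^{\pi_t}\|\ge\frac{\gamma^2\sigma H^2}{96(\ell+1)}.$$

The environment is a cycle with positions $0,\dots,2\ell$, each with one action.

- A state consists of a position and a label $z$, and pays $z/\gamma$.
- Leaving a position in $\{1,\dots,\ell\}$ gives the next state a fair random label $\pm\sigma$. All other transitions give label zero.
- Position $2\ell$ leads to position $0$ or to a hub $o$, each with probability $\frac12$.
- At the hub, the agent can *quit* for reward zero, or *pay* $\delta>0$ to move to position $0$.

The first half of the cycle generates overestimation. The second half hides the hub's low value from the backup. Appendix B.6 gives the calculation.

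## 6 Related Work

**Episodic Control.** The closest work is Hu et al. (2021), whose algorithm and parameter $\mu$ we use. The corresponding sample backup also appears in Greedy-Step Q-learning (Wang et al., 2021), where it is justified for deterministic MDPs. Ma et al. (2022) use it offline and likewise analyze deterministic dynamics. Episodic Backward Update (Lee et al., 2019) uses a different backup, with a stochastic guarantee when its mixing coefficient is small. To our knowledge, the bounds of Hu et al. were the best available for GEM under stochastic transitions.

**Maximization Bias.** Lei et al. (2019) observe that maximizing over sampled returns causes overestimation. Optimality Tightening (He et al., 2017) and Long-Horizon Q-Learning (Abraham et al., 2026) use these returns in hinge penalties. The latter gives a horizon-independent bound on the bias of its penalties. Li et al. (2025) prove tight bias bounds for action chunking. These results concern other updates and do not determine the limit of GEM.

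**Multi-step Bootstrapping.** Highway operators (Wang et al., 2024) preserve $Q^*$ in stochastic MDPs by taking expectations before the maximum. Retrace (Munos et al., 2016) and Horizon-Scalable Q-Learning (Xu et al., 2026) instead weight or cut traces. Our results quantify the price of maximizing on a single trajectory without such corrections.

**Proof Techniques.** The argument that the twins merge follows van Hasselt (2010) and Hu et al. Our comparison lemma adapts standard stochastic approximation arguments (Jaakkola et al., 1994; Tsitsiklis, 1994) to overlapping returns. Passing from value error to policy loss is a one-sided form of the argument of Singh and Yee (1994).

For i.i.d. increments without discounting, Kingman (1962) bounds the expected maximum of a drifting walk by $\sigma^2/(2b)$. Hajek (2014) shows that without stationarity the expected maximum can be infinite. The lower bound in Theorem 3(a) is a discrete, discounted version of his big-jump construction.

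## 7 Conclusion

We have extended the convergence theory of GEM from deterministic to arbitrary finite MDPs. A single critical drift determines the worst-case value error exactly, and the worst-case loss under settled behavior to leading order.

The results are tabular and asymptotic. The sharp constants are attained with off-policy behavior. For $\epsilon$-greedy behavior, our upper and lower bounds still differ by logarithmic factors, and we do not prove that the behavior always settles.

# Supplementary Material

## A Tabular GEM

Initialize both tables arbitrarily. After each episode, perform these steps for each of its transitions $t$, in order:

1. Compute $R_t^{(1)}$ and $R_t^{(2)}$ from the current tables.
2. Draw $j_t$ uniformly from $\{1,2\}$, independently of everything so far.
3. Set $Q^{(j_t)}(x_t)\leftarrow(1-\alpha_t)Q^{(j_t)}(x_t)+\alpha_tR_t^{(j_t)}$.

Let $\mathcal F_t$ contain everything known just before the outcome of transition $t$. This includes $x_t$, $\alpha_t$ and the episode boundaries so far. Given $\mathcal F_t$, the next state has law $P(\cdot|x_t)$.

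The tables $Q_t^{(j)}$ need not be $\mathcal F_t$-measurable, because updates occur after the episode. We handle this by averaging over the coins and over the transitions separately.

## B Proofs of Theorems

### B.1 A Comparison Principle

We use the standard fact that a martingale with square-integrable increments converges almost surely on the event that its conditional variances have finite sum (Williams, 1991, §12.13).

**Lemma 1.** Let $y_{t+1}=(1-a_t)y_t+a_tu_t+e_t$, where $a_t\in[0,1]$, $\sum_ta_t=\infty$ and $\sum_te_t$ converges. If $u_t\le\bar u$ for all large $t$ with $a_t>0$, then $\limsup_ty_t\le\bar u$.

*Proof.* Put $E_t=\sum_{i\ge t}e_i\to0$ and $z_t=y_t+E_t$. Then $z_{t+1}=(1-a_t)z_t+a_t(u_t+E_t)$. For any $\varepsilon>0$ and all large $t$,
$$(z_{t+1}-\bar u-\varepsilon)_+\le(1-a_t)(z_t-\bar u-\varepsilon)_+.$$
The claim follows from $\sum_ta_t=\infty$. ∎

**Lemma 2.** The tables are bounded, and $D_t:=\|Q_t^{(1)}-Q_t^{(2)}\|\to0$ w.p.1.

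*Proof.* Let $K=\max(H\|r\|,\|Q_0^{(1)}\|,\|Q_0^{(2)}\|)$. By induction, all tables and targets are bounded by $K$. The definition of the targets gives
$$M_t(Q_t^{(j)})-\gamma D_t\le R_t^{(j)}\le M_t(Q_t^{(3-j)}).$$
Therefore
$$|R_t^{(1)}-R_t^{(2)}|\le\gamma D_t,\qquad |R_t^{(j)}-M_t(Q_t^{(j)})|\le\gamma D_t.\tag{5}$$
These inequalities also hold if the selecting table chooses the bootstrap action, so all our results cover that variant.

Fix $x$ and put $a_t=\alpha_t(x)/2$. The update reads
$$Q_{t+1}^{(j)}(x)=(1-a_t)Q_t^{(j)}(x)+a_tR_t^{(j)}+e_t^{(j)},\tag{6}$$
where
$$e_t^{(j)}=\alpha_t(x)\big(\mathbf 1\{j_t=j\}-\tfrac12\big)\big(R_t^{(j)}-Q_t^{(j)}(x)\big).$$
Given everything that precedes coin $j_t$, this term is centered and bounded by $K\alpha_t(x)$. Hence $\sum_te_t^{(j)}$ converges w.p.1.

Subtract the two instances of (6), and apply Lemma 1 to both signs of the difference. By (5), $\limsup D_t\le\gamma\limsup D_t$, so $D_t\to0$. ∎

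**Lemma 3.** Fix a table $U$. Put $\rho_t=\mathbb E[M_t(U)\mid\mathcal F_t]-U(x_t)$ if $\alpha_t>0$, and $\rho_t=0$ otherwise. Then w.p.1, for $j=1,2$,
$$\limsup_t\|(Q_t^{(j)}-U)_+\|\le H\limsup_t(\rho_t)_+,\qquad \limsup_t\|(U-Q_t^{(j)})_+\|\le H\limsup_t(-\rho_t)_+.$$

*Proof.* Fix $n\ge1$. Let $M_t^n$ be $M_t(U)$ restricted to $h\le n$, and put $\zeta_t=M_t^n-\mathbb E[M_t^n\mid\mathcal F_t]$. With $C=2\max(\|U\|,H\|r\|)$, we have $0\le M_t(U)-M_t^n\le C\gamma^n$. Thus
$$\big|M_t(U)-\mathbb E[M_t(U)\mid\mathcal F_t]-\zeta_t\big|\le C\gamma^n.\tag{7}$$

The variable $\zeta_t$ is bounded, $\mathcal F_{t+n}$-measurable and centered given $\mathcal F_t$. Along each residue class of $t$ modulo $n$, the terms $\alpha_t(x)\zeta_t$ are therefore martingale differences with summable conditional variances. Hence $\sum_t\alpha_t(x)\zeta_t$ converges w.p.1.

When $\alpha_t(x)>0$, (5) and (7) give
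$$R_t^{(j)}-U(x)-\zeta_t\le\gamma\|(Q_t^{(j)}-U)_+\|+\rho_t+\gamma D_t+C\gamma^n.$$
In (6), move $a_t\zeta_t$ into the convergent error term and apply Lemma 1. Writing $z=\limsup_t\|(Q_t^{(j)}-U)_+\|$, we obtain
$$z\le\gamma z+\limsup_t(\rho_t)_++C\gamma^n.$$
Let $n\to\infty$. The second inequality follows by reversing signs. ∎

### B.2 Proof of Theorem 1

*(a)* The twins merge by Lemma 2. Since $M_t(Q^*)\ge G_{t,1}(Q^*)$, the table $U=Q^*$ has $\rho_t\ge0$. Lemma 3 gives the lower bound.

For the upper bound, take $U=r+\gamma PV_{\max}\le Q_{\max}$. Every possible transition satisfies $r(s,a)+\gamma V_{\max}(s')\le V_{\max}(s)$. Applying this backward along the rollout gives
$$M_t(U)\le r(x_t)+\gamma V_{\max}(s_{t+1}).$$
So $\rho_t\le0$, and Lemma 3 applies. Finally, $U-Q^*=\gamma P(V_{\max}-V^*)\le\gamma\nu$.

By (1), the same inequalities give $Q^*\le Q_\beta\le Q^*+\gamma\nu$ for every $\beta$.

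*(b)* In episode $k$ of an uncut run, $\rho_t=(\mathcal G_{\beta_k}U-U)(x_t)$ whenever $\alpha_t>0$. The map $\beta\mapsto\mathcal G_\beta U$ is continuous, since truncating at length $n$ gives a polynomial in $\beta$ with uniform error at most $C\gamma^n$.

Apply Lemma 3 simultaneously to all rational tables $U$. On the event that $\beta_k\to\beta$,
$$\limsup_t\|Q_t^{(j)}-U\|\le H\|\mathcal G_\beta U-U\|\le2H\|U-Q_\beta\|.$$
Let $U\to Q_\beta$.

*(c)* If $\nu=0$, then $Q_\beta=Q^*$ by the proof of (a). Conversely, suppose $Q_\beta=Q^*$. Using $h=1,2$ in (2) gives, for every initial pair $x_0$,
$$0=(\mathcal G_\beta Q^*-Q^*)(x_0)\ge\gamma\,\mathbb E_\beta\big[(\xi_1-\Delta(x_1))_+\mathbf 1\{s_1\ne\bot\}\big].$$
Since $\beta$ has full support, every possible transition from a state $s\in\mathcal S_+$ satisfies $r(s,a)+\gamma V^*(s')\le V^*(s)$. The set $\mathcal S_+$ is closed under transitions. Iterating gives $V_{\max}\le V^*$ on $\mathcal S_+$, so $\nu=0$. ∎

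### B.3 Proof of the Upper Bounds in Theorem 2

Take $c=Hb_*$ and $U=Q^*+c$. For $i\ge1$, the event $\{i<d_t\}$ belongs to $\mathcal F_{t+i}$. Hence the sequence $\xi_{t+i}\mathbf 1\{i<d_t\}$ is admissible in Definition 4.1, conditionally on $\mathcal F_t$. By (4),
$$\mathbb E[M_t(U)\mid\mathcal F_t]-Q^*(x_t)\le\gamma c+L(b_*)=c.$$
Lemma 3 and Theorem 1(a) prove part (a). The same calculation gives $\mathcal G_\beta U\le U$, so $Q_\beta\le Q^*+Hb_*$ by (1). Together with Section 5.1, this proves part (b). ∎

### B.4 Proof of Theorem 3

Write $w_i=\gamma^i$, $\tau_i=\sum_{k=1}^iw_k$ and $y=b^2/\sigma^2$, with $b>0$. Note that $L(b)\le b$ implies $b_*\le b$, and $L(b)\ge b$ implies $b_*\ge b$.

*Upper bound in (a).* Put $X_i=\sum_{k\le i}w_k\xi_k$ and $S_i^*=\max_{0\le m\le i}S_m$. Then
$$S_i^*-S_{i-1}^*=(w_i\xi_i-Y_i)_+,\qquad Y_i:=S_{i-1}^*-S_{i-1}+bw_i.$$
The variable $Y_i$ is known before $\xi_i$, and $Y_i\ge\max(b\tau_i-X_{i-1},\,bw_i)$. Since $(z-Y)_+\le z^2/(4Y)$ for $Y>0$,
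$$\mathbb E[S_i^*-S_{i-1}^*]\le\frac{\sigma^2w_i^2}4\,\mathbb E\frac1{Y_i}.\tag{8}$$

For $0<e\le a$ and all real $z$,
$$\frac1{\max(a-z,e)}\le\frac1a+\frac z{a^2}+\frac{z^2}{a^2e}.\tag{9}$$
For $z\le a-e$, this follows from the identity $\frac1{a-z}=\frac1a+\frac z{a^2}+\frac{z^2}{a^2(a-z)}$. For larger $z$, the left side is constant and the right side increases.

Apply (9) with $a=b\tau_i$, $e=bw_i$ and $z=X_{i-1}$. We have $\mathbb EX_{i-1}=0$ and $\mathbb EX_{i-1}^2\le\sigma^2\tau_i$. Then (8) becomes
$$\mathbb E[S_i^*-S_{i-1}^*]\le\frac b{4y}\cdot\frac{w_i}{\tau_i}\Big(w_i+\frac1y\Big).$$
Since $w_i/\tau_i\le\log(\tau_i/\tau_{i-1})$ for $i\ge2$, we have $\sum_{1\le i<d}w_i/\tau_i\le1+\log N$. Summing gives
$$\frac{L(b)}b\le\frac{1+\log N}{4y}\Big(1+\frac1y\Big).$$
For $y=(\log N+5)/4$, the right side equals $1-y^{-2}<1$.

*Logarithmic lower bound in (a).* Let $y\ge2$, and put $J_i=2b\tau_i/w_i$ and $q_i=\sigma^2/J_i^2$. Choose independent variables
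$$\xi_i=\begin{cases}J_i&\text{with probability }q_i/(1+q_i),\\-\sigma^2/J_i&\text{otherwise.}\end{cases}$$
Each has mean zero and variance $\sigma^2$.

Because $\tau_i\ge iw_i$, we have $q_i\le1/(4yi^2)$ and $\sum_iq_i\le1/(2y)$. The first positive value therefore occurs at step $i$ with probability
$$q_i\prod_{k\le i}(1+q_k)^{-1}\ge q_i\Big(1-\frac1{2y}\Big).$$
On that event,
$$S_i=b\tau_i-\sum_{k<i}\frac{\sigma^2w_k^2}{2b\tau_k}\ge b\tau_i\Big(1-\frac1{2y}\Big).$$
These events are disjoint. Summing over them, through finite truncations if $d=\infty$, gives
$$\frac{L(b)}b\ge\frac{1-1/y}{4y}\sum_{1\le i<d}\frac{w_i^2}{\tau_i}.$$

The identity $w_i=\gamma-(1-\gamma)\tau_{i-1}$ implies
$$\frac{w_i^2}{\tau_i}\ge\frac{w_{i+1}}{\tau_i}-(1-\gamma)w_i\ge\log\frac{\tau_{i+1}}{\tau_i}-(1-\gamma)w_i.$$
So the sum is at least $\log N-1$. For $y=(\log N-9)/4\ge2$, we obtain $L(b)/b\ge(y-1)(y+2)/y^2\ge1$.

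*Upper bound in (b).* Take $\lambda=2b/\sigma^2$. Conditionally on the past,
$$\mathbb Ee^{\lambda w_i(\xi_i-b)}\le e^{\lambda b(w_i^2-w_i)}\le1.$$
Thus $e^{\lambda S_m}$ is a nonnegative supermartingale starting at one. Its maximal inequality gives $\Pr(\sup_mS_m>z)\le e^{-\lambda z}$. Integrating yields $L(b)\le\sigma^2/(2b)$, so $b_*\le\sigma/\sqrt2$.

*The remaining lower bounds.* A fair sign $\pm\sigma$ belongs to both classes. A single step gives $L(b)\ge\gamma(\sigma-b)/2$, which is at least $b$ for $b=\gamma\sigma/3$. ∎

### B.5 Proof of the Upper Bounds in Theorem 4

*(a)* By Theorems 1(a) and 2(a), for every $\varepsilon>0$ we eventually have
$$Q^*-\varepsilon\le Q_t^{(j)}\le Q^*+B+\varepsilon.$$
A greedy action then has gap at most $B+2\varepsilon$. There are finitely many gaps, so eventually its gap is at most $B$. The loss bound follows from $V^*(s)-V^\pi(s)=\mathbb E_\pi[\sum_i\gamma^i\Delta(x_i)\mid s_0=s]$.

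*(b)* If $d=1$, then $b_*=0$ and part (a) applies. Let $d\ge2$, and write $Q=Q_\beta$, $V=V_Q$, $b=b_*$ and $c=Hb$. We know that $0\le V-V^*\le c$.

Follow $\beta$ from any pair $x_0$. If $s_1\ne\bot$, let $M'$ be the best return from $x_1$ using at most $d-1$ steps. Otherwise put $M'=0$. The fixed-point equation gives
$$Q(x_0)-(r+\gamma PV)(x_0)=\gamma\,\mathbb E\big(M'-V(s_1)\big)_+.\tag{10}$$

Condition on a nonterminal pair $x_1$. Since $\mathbb EM'\le(\mathcal G_\beta Q)(x_1)\le V(s_1)$, it suffices to bound $\mathbb E(M'-\mathbb EM')_+$.

By (2) and (4), $M'=Q^*(x_1)+\xi_1+Z$, where $0\le Z\le\gamma c+S^*$ for a nonnegative variable $S^*$ with mean at most $L(b)=b$. Write $Z_1=\min(Z,\gamma c)$ and $Z_2=Z-Z_1$. We bound the three random terms separately.

- Since $Z_1\in[0,\gamma c]$, convexity gives $\mathbb E(Z_1-\mathbb EZ_1)_+\le\gamma c/4$.
- Since $0\le Z_2\le S^*$, we have $\mathbb E(Z_2-\mathbb EZ_2)_+\le b$.
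- Since $d\ge2$, we have $\gamma\,\mathbb E(\xi_1)_+\le\gamma b+\gamma\,\mathbb E(\xi_1-b)_+\le\gamma b+L(b)\le2b$.

The residual in (10) is therefore at most $c/4+3b$. For any $Q$-greedy policy $\pi$, summing residuals along $\pi$ gives
$$V^*-V^\pi\le V-V^\pi\le H(c/4+3b).$$
Finally, $Q_t^{(j)}\to Q$ implies that $\pi_t$ is eventually $Q$-greedy. ∎

### B.6 Proof of Theorem 5

In the cycle of Section 5.3, a state with label $z$ has optimal value $z/\gamma$, and $V^*(o)=0$. The noise of a transition is the next label, so $|\xi|\le\sigma$.

Put $b=\gamma\sigma/3$ and
$$c=\frac{bH(1-\gamma^\ell)}{1-\gamma^{2\ell+1}(1-2^{-\ell})}.$$
Since $2^{-\ell}\le1-\gamma\le1-\gamma^\ell$ and $1-\gamma^{2\ell+1}\le3(1-\gamma^\ell)$, we have $c\ge bH/4=\gamma\sigma H/12$. Set $\delta=\gamma c/2$, and define
$$\begin{aligned}
u_{2\ell-k}&=\gamma^{k+1}(1-2^{-k-1})c&&(0\le k<\ell),\\
u_\ell&=\gamma u_{\ell+1},\\
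u_i&=\gamma u_{i+1}+b&&(0\le i<\ell).
\end{aligned}$$
The choice of $c$ makes $u_0=c$.

Let $U=Q^*+u_i$ at position $i$. At the hub, let $U(o,\text{quit})=0$ and $U(o,\text{pay})=-\delta+\gamma c=\delta$. We check that $\rho_t\ge0$ in Lemma 3.

- **The hub and positions $\ell$ and $2\ell$.** The one-step return suffices.
- **Position $2\ell-k$, with $1\le k<\ell$.** Use $h=k+1$ if the cycle returns directly to position $0$, and $h=1$ otherwise. The expected excess over $Q^*$ is
$$\tfrac12\gamma^{k+1}c+\tfrac12\gamma u_{2\ell-k+1}=u_{2\ell-k}.$$
- **Position $i<\ell$.** Use the better of $h=1$ and $h=2$. The second transition has noise $\pm\sigma$, and $u_{i+1}-\gamma u_{i+2}\le b$. By (2), the expected excess is at least
$$\gamma u_{i+1}+\gamma(\sigma-b)/2\ge u_i.$$

None of these returns uses an action choice after the first step, so the inequalities hold for every behavior. Lemma 3 gives $\liminf_tQ_t^{(j)}\ge U$. At position $0$, this proves the value bound.

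All targets for quitting are zero, so $Q_t^{(j)}(o,\text{quit})\to0$. Since $U(o,\text{pay})>0$, every greedy policy eventually pays.

Starting from the hub, such a policy pays once immediately, and again with probability $\frac12$ after each lap. Lap $k$ ends by time $k(2\ell+2)$. The loss is therefore at least
$$\frac\delta2\sum_{k\ge0}\gamma^{k(2\ell+2)}\ge\frac{\delta H}{4(\ell+1)}\ge\frac{\gamma^2\sigma H^2}{96(\ell+1)}.\qquad∎$$
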